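# How much does a longer audit of algorithmic filtering reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cen and Shah proposed regulating a social media platform by comparing a user's filtered feed with a natural feed over $T$ time steps. We determine how much any such audit can gain from a long horizon. In our model, each feed has $m$ independent items, the natural feed is arbitrary and changes over time, and the filtered feed is an exponential tilt of it along $n$ known features. For $m\ge n+2$ and every $T$, the smallest detectable deviation, in average squared Hellinger distance, is

$$\frac nm\,T^{-1/(2n+2)}$$

up to universal constants. The optimal audit uses random hyperplanes spanned by the data. An exponent of order $1/n$ also occurs within a single regular $n$-parameter exponential family known to the regulator. Content diversity removes this obstruction. If the feature covariance stays between $dI$ and $I$ along the tilt, then for $m\ge2$ deviations of order $\min\{1,\ n/m,\ \sqrt{n/T}/(md)\}$ are detectable, and this rate is optimal for $T\le e^n$.

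## 1 Introduction

A regulator of algorithmic filtering has little control over how much content a user sees in a day, but can keep watching for many days. The framework of Cen and Shah [9] makes use of this. At each time step, the regulator receives the feed that was shown and a *natural feed* that respects the platform's agreement with the user. It estimates $n$ parameters from the $m$ items in each feed and combines the differences over a horizon $T$.

The guarantees in [9] are asymptotic in $m$ and $T$. They leave open whether a long horizon can make up for feeds of limited length. The difficulty is that the natural feed moves, so the regulator cannot pool items across time to learn it.

This raises three questions. (a) How small a deviation can the best audit detect at a given $n$, $m$ and $T$? (b) Which feeds are hardest to audit? (c) How much can a platform gain while still passing?

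**Contributions.** We assume that items are independent and that the platform reweights the natural feed exponentially along $n$ features.

1. For $m\ge n+2$, we give an audit that detects an average squared Hellinger distance of order $(n/m)T^{-1/(2n+2)}$. It needs no moment, smoothness or conditioning assumption on the natural feed (Theorem 2).
2. We prove a matching lower bound for all audits (Theorem 3). At this rate, halving the detectable deviation takes $4^{n+1}$ times as many time steps. A similar bound, with an exponent at most three times as large, holds within one known family that meets the regularity conditions of [9] (Proposition 4).
3. We show that a floor on content diversity, with the scale of the features fixed, restores the rate $T^{-1/2}$. For $T\le e^n$, we determine the dependence on the floor up to universal constants (Theorem 5).

In [9], diversity is a means by which the platform passes regulation. Our results give it a second role: it makes a long horizon useful to the regulator. Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

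## 2 Problem statement

We identify a piece of content with its feature vector in $\mathbb R^n$. At time $t\in[T]$, the natural feed consists of $m$ draws from $p_t$ and the filtered feed consists of $m$ draws from $q_t$. The distributions are fixed in advance and unknown to the regulator. All draws are independent.

**Definition 1.** Two distributions $(p,q)$ on $\mathbb R^n$ form a *tilt pair* if $dq/dp=e^{\ell}$ for an affine function $\ell$.

Throughout, each $(p_t,q_t)$ is a tilt pair.

**Example.** Any two members of an $n$-parameter exponential family form a tilt pair when the sufficient statistic is used as the feature vector. In the mean parameterization, the test of [9] uses only the sample means of the features. It can therefore be run on any tilt pair.

**Example.** A platform that maximizes a linear reward minus a Kullback–Leibler penalty for leaving the natural feed chooses a tilt of that feed, provided the tilt is integrable.

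**Regulator's objective.** Let $h^2(p,q)=1-\int\sqrt{dp\,dq}$. Recall that $h^2\le \mathrm{TV}\le\sqrt{2h^2}$, where TV is total variation distance. The platform's *deviation* is

$$\mathrm{Dev}=\frac1T\sum_{t=1}^T h^2(p_t,q_t).$$

Hellinger distance measures the effect on decisions: a user who knows both distributions needs on the order of $1/h^2$ items to act reliably differently under them.

An *audit* is a possibly randomized rule that sees all the feeds and either passes or flags the platform. It is *valid* if it flags with probability at most $1/10$ whenever $q_t=p_t$ for all $t$.

**Definition 2.** The *detection boundary* $\Delta(n,m,T)$ is the infimum of those $\delta\ge0$ for which some valid audit flags every sequence having $\mathrm{Dev}>\delta$ with probability at least $9/10$.

The letters $c,C$ denote positive universal constants whose values may change. The symbol $\asymp$ denotes equality up to such constants.

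## 3 Regulatory framework

### 3.1 Regulatory procedure

To *split a feed into $B$ bundles*, form $B$ disjoint groups of $\lfloor m/B\rfloor$ items and sum the feature vectors in each group. Let $K\ge1$ be a sufficiently large universal constant.

**Algorithm 1: Hyperplane audit** (for $m\ge n+2$)

1. At each time $t$, split the natural feed into bundles $N_1,\dots,N_{n+2}$ and the filtered feed into bundles $F_1,\dots,F_{n+2}$.
2. For $i\le n$, choose the *anchor* $X_i\in\{N_i,F_i\}$ by a fair coin. Let $H$ be one side of the hyperplane through the anchors. Record
$$U_t=\big(1_H(F_{n+1})-1_H(N_{n+1})\big)\big(1_H(F_{n+2})-1_H(N_{n+2})\big).$$
3. Flag if $\sum_t U_t>\sqrt{20T}$.
4. Let $B=\lceil K(n+\log T)\rceil$. If $m\ge B$, also split each feed into $B$ bundles. Flag if, at some time, the fractions of natural and filtered bundles in some halfspace differ by more than $1/4$.

In Step 2, the points need not be in general position. To break ties, add $\eta\xi$ to each point, where the vectors $\xi$ are independent standard Gaussians, and let $\eta\downarrow0$. The side on which a point falls is the sign of a determinant that is almost surely a nonzero polynomial in $\eta$. Hence the limit defining $U_t$ exists almost surely.

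Step 3 accumulates small deviations over time. Step 4 catches large deviations at isolated times.

### 3.2 Statistical guarantees

**Proposition 1.** Suppose that the natural and filtered bundles in Step 2 have laws forming a tilt pair at total variation distance $\delta$. Then $\mathbb E U_t=0$ if $\delta=0$, and in general

$$\mathbb E U_t\ge(\delta/32)^{n+1}.$$

In particular, the expected score is never negative, so a deviation at one time cannot offset a deviation at another. The exponent has a geometric meaning. The first anchor is well placed with constant probability, each of the other $n-1$ anchors costs a factor of order $\delta$, and the two comparisons cost $\delta^2$.

**Theorem 2.** For all $n,T\ge1$ and $m\ge n+2$, Algorithm 1 is valid. It flags with probability at least $9/10$ whenever

$$\mathrm{Dev}>C\,\frac nm\,T^{-1/(2n+2)}.$$

Thus a fixed feed length suffices to detect any fixed deviation, uniformly over natural feeds, once the horizon is long enough.

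## 4 Effect of regulation on the feed

### 4.1 Feasible feeds

We next ask which feeds a valid audit is forced to accept.

**Theorem 3.** Fix $n,T\ge1$ and any valid audit.

(a) If $m\ge n$, there is a sequence of tilt pairs that passes with probability at least $3/4$ and has
$$\mathrm{Dev}>\frac{n}{720\,m}\,T^{-1/(2n+2)}.$$

(b) If $2m\le n+1$, then for every $\delta<1$ there is a sequence of tilt pairs that passes with probability at least $3/4$ and has $\mathrm{Dev}>\delta$.

Together with Theorem 2, this gives

$$\Delta(n,m,T)\asymp\frac nm\,T^{-1/(2n+2)}\quad\text{if }m\ge n+2,\qquad \Delta(n,m,T)=1\quad\text{if }2m\le n+1 .$$

Part (b) rests on a classical invariance argument and is included for context.

In the construction for (a), the platform changes only a rare niche of content. Items in the niche lie close to an unknown hyperplane, and the platform moves them slightly across it. Up to $n$ niche items reveal almost nothing about this change. Occasionally the regulator sees more than $n$. However, the same thing happens at honest times when the niche is popular, and those times drown out the evidence.

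The construction allows arbitrary natural feeds. Knowing the model family, as the regulator in [9] does, need not solve the problem.

**Proposition 4.** Let $n\ge2$ and $k=\lfloor (n+1)/3\rfloor$. There is a minimal exponential family $\mathcal P$ with natural parameter space $\mathbb R^n$ that has the following property. For every $T$, every $m\ge k$ and every audit that is valid on $\mathcal P$, some sequence of pairs in $\mathcal P$ passes with probability at least $3/4$ and has

$$\mathrm{Dev}>\frac{k}{720\,m}\,T^{-1/(2k+2)}.$$

If instead $2m\le k$, such a sequence exists with deviation arbitrarily close to $1$.

Theorem 2 applies to every exponential family. The exponent of $1/T$ for the hardest known $n$-parameter exponential family therefore lies between $1/(2n+2)$ and $3/(2n+4)$. This does not contradict the asymptotic statements of [9]. It limits any version of them that holds at finite $m$ uniformly over natural feeds.

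### 4.2 Content diversity

Cen and Shah define content diversity as the reciprocal of the spectral norm of the Fisher information. For an exponential family in its mean parameterization, this is the smallest eigenvalue of the feature covariance. That quantity depends on the units of the features, so we fix the scale by also bounding the largest eigenvalue.

**Definition 3.** Let $0<d\le1$. A tilt pair is *$d$-diverse* if, for every $\lambda\in[0,1]$, the distribution proportional to $p^{1-\lambda}q^{\lambda}$ has covariance between $dI$ and $I$. We write $\Delta_d(n,m,T)$ for the detection boundary when all pairs, honest or not, are $d$-diverse.

**Theorem 5.** For all $n,T\ge1$, $m\ge2$ and $0<d\le1$,

$$c\min\Big\{1,\frac{\sqrt{n/T}}{m}\Big\}\ \le\ \Delta_d(n,m,T)\ \le\ C\min\Big\{1,\ \frac nm,\ \frac{\sqrt{n/T}}{m\,d}\Big\}.$$

If $T\le e^n$, the upper bound is tight up to a universal constant.

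At any fixed level of diversity, the boundary eventually falls as $T^{-1/2}$. The theorem also says when the horizon begins to help. For $m\ge n$ and $T\le e^n$, the boundary stays at order $n/m$ until $T$ reaches order $1/(nd^2)$.

## 5 The cost of regulation

The cost of regulation depends on how much of its preferred filtering the platform can keep. Let $\mathrm{Rew}_t:\mathbb R^n\to[0,1]$ be the reward from showing an item at time $t$. It can also be read as the probability that the item leads the user to take a given action. The platform's gain per item is

$$\mathrm{Gain}=\frac1T\sum_{t=1}^T\big(\mathbb E_{q_t}\mathrm{Rew}_t-\mathbb E_{p_t}\mathrm{Rew}_t\big).$$

**Corollary 6.** Let $m\ge n+2$.

(a) For any rewards, Algorithm 1 flags with probability at least $9/10$ if $\mathrm{Gain}>96\,T^{-1/(2n+2)}$.

(b) For any valid audit, there are rewards and tilt pairs that pass with probability at least $3/4$ and have $\mathrm{Gain}>\frac{n}{720m}T^{-1/(2n+2)}$.

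For fixed $n$ and $m$, the total extra reward that the best audit must tolerate in the worst case thus has order exactly $T^{1-1/(2n+2)}$. This is sublinear, but it is close to linear when there are many features.

## 6 Conclusion

When the filtered feed is a tilt of an arbitrary, changing natural feed and $m\ge n+2$, the best audit improves with the horizon at the rate $T^{-1/(2n+2)}$. A floor on diversity improves this to $T^{-1/2}$. These are worst-case results for independent items and deviations fixed in advance.

Three cases remain open: feed lengths with $(n+1)/2<m<n+2$, the exact exponent for known exponential families, and the sharp dependence on $d$ when $T>e^n$.

## References

[1] J. A. Anderson. Multivariate logistic compounds. *Biometrika*, 1979.

[2] Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 1996.

[3] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657.

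[4] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.

[5] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645.

[6] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

[7] C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing Bayesian networks. arXiv:1612.03156.

[8] S. H. Cen, A. Mądry, and D. Shah. A user-driven framework for regulating and auditing social media. arXiv:2304.10525.

[9] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *Machine Learning for Economic Policy Workshop at NeurIPS*, 2020.

[10] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *NeurIPS*, 2021. arXiv:2006.09647.

[11] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

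[12] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[13] S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.

[14] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[15] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[16] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[17] I. Diakonikolas, D. M. Kane, and V. Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

[18] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 1990.

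[19] S. Garg, C. Pabbaraju, K. Shiragur, and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

[20] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. arXiv:2209.05550.

[21] E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Annals of Mathematical Statistics*, 1951.

[22] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

[23] R. Levi, D. Ron, and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

[24] R. H. Randles. A distribution-free multivariate sign test based on interdirections. *Journal of the American Statistical Association*, 1989.

[25] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 1947.

# Appendix

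## A Related work

The natural feed, the horizon and the notion of diversity come from [9]. Later work gives asymptotic guarantees for counterfactual and baseline audits [10, 8]. Huleihel and Refael [20] give finite-sample guarantees for feeds generated by finite-state Markov chains.

Tilt pairs are known in statistics as the density ratio model [1], which is closely tied to logistic regression. Without assumptions on the design, the estimation bounds of [3] and the likelihood ratio bounds of [12] have order $n\log(em/n)/m$ per observation. They concern one fixed parameter and do not address the gain from many unrelated pairs.

At constant distance, two-sample testing takes order $n^{2/3}$ samples on an alphabet of size $n$ [4, 11] and order $n^{3/4}$ samples for products of $n$ bits [7]. Collections of discrete distributions are studied in [23, 16], non-identical samples in [19], and testing against restricted classes of distinguishers in [5]. We know of no earlier result giving the dimension-dependent horizon exponent of Theorems 2 and 3, or the full dependence on diversity in Theorem 5.

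Several ingredients are borrowed:

- Estimating a squared difference to obtain an unbiased two-sample test goes back to Lehmann [21].
- Hyperplanes spanned by the data appear in Randles's tests [24], and symbolic tie-breaking appears in [18].
- Lemma 7 is an instance of Tukey's statistically equivalent blocks [25]. We prove it by the moment argument used in [6].
- Lemma 8 is a Hunt–Stein type of averaging [22]. Random transformations serve a similar purpose in [17].
- The decoy times in Lemma 9 play the role of the heavy elements in [4, 11, 7].
- The statistic in the upper bound of Theorem 5 is that of [2, 13].

## B Proofs for Section 3

### B.1 Preliminaries

**Bundles.** If $(p,q)$ is a tilt pair, the log-likelihood ratio of $b$ independent items is an affine function of their sum. The laws of the two sums therefore form a tilt pair. They have the same Hellinger and total variation distances as $p^{\otimes b}$ and $q^{\otimes b}$. In particular, their total variation distance is at least

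$$\max\big\{\mathrm{TV}(p,q),\ 1-(1-h^2(p,q))^b\big\}.\tag{1}$$

**Lemma 7.** Let $r$ have a density on $\mathbb R^n$, and let $A$ be an open halfspace whose boundary contains the origin. Draw $n-1$ independent points from $r$. For $\varepsilon\in(0,1]$, with probability at least $\varepsilon^{n-1}$, one side $H$ of their linear span satisfies $r(H\triangle A)\le\varepsilon$.

*Proof.* The case $n=1$ is immediate. Let $k=n-1\ge1$ and write $A=\{f_0>0\}$ with $f_0$ linear. Replace each point $x$ by $y=\operatorname{sign}(f_0(x))\,x$. This preserves spans. The law $r'$ of $y$ has a density and is carried by $A$.

We describe a rule that selects $k$ points from a sample of size $M\ge k$. Before step $j$, the nonzero functional $f_{j-1}$ vanishes on the $j-1$ selected points and is positive on the others. The functionals vanishing on the selected points form a space of dimension at least $2$. Choose $g_j$ in this space, linearly independent of $f_{j-1}$, by a fixed measurable rule that uses only $f_0$ and the selected points.

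For each remaining point $y$, the function

$$\theta\mapsto \cos\theta\, f_{j-1}(y)+\sin\theta\, g_j(y)$$

changes sign exactly once in $(0,\pi)$, from positive to negative. Select the point for which this happens first, at an angle $\theta_j$, and set $f_j=\cos\theta_jf_{j-1}+\sin\theta_jg_j$. Ties have probability zero.

For a set $I$ of $k$ points, run the rule on $I$ alone and define

$$\mathcal R(I)=\{y: f_j(y)\le0\text{ for some }j\le k\},\qquad V=r'(\mathcal R(I)).$$

On a larger sample containing $I$, the rule selects $I$ exactly when no other point lies in $\mathcal R(I)$. Indeed, if it selects $I$, then deleting the other points changes no step, and every $f_j$ is positive on those points. Conversely, if every $f_j$ is positive on the other points, then by induction on $j$ each of them changes sign after $\theta_j$, so none is selected.

Exactly one $k$-subset is selected. Hence, for $I$ consisting of $k$ independent draws,

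$$\binom Mk\,\mathbb E(1-V)^{M-k}=1\qquad\text{for all }M\ge k.$$

The density $kv^{k-1}$ on $[0,1]$ satisfies the same identities, and moments determine a law on $[0,1]$. Therefore $\mathbb P(V\le\varepsilon)=\varepsilon^k$.

Finally, the kernel of $f_k$ is almost surely the span of $I$. Take $H=\{f_k>0\}$. Almost every $x\in H\triangle A$ has $f_k(\operatorname{sign}(f_0(x))x)\le0$, so $r(H\triangle A)\le V$. □

### B.2 Proposition 1

*Proof.* Let $(p,q)$ be the laws of the bundles. Put $r=(p+q)/2$ and $\nu=q-p$. Let $r_\eta$ and $\nu_\eta$ be their convolutions with $\mathcal N(0,\eta^2I)$, so that $|\nu_\eta|\le2r_\eta$.

The perturbed anchors are independent with law $r_\eta$. Given them, the two factors of the perturbed score $U^\eta$ are independent, and each has mean $\nu_\eta(H)$. By bounded convergence,

$$\mathbb EU_t=\lim_{\eta\downarrow0}\mathbb E\,U^\eta=\lim_{\eta\downarrow0}\mathbb E\,\nu_\eta(H)^2.\tag{2}$$

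This is zero if $\delta=0$. Since $\nu_\eta$ has total mass zero, the choice of side does not matter. From now on let $\delta>0$, so that $\ell$ has a nonzero gradient $v$.

*The last $n-1$ anchors.* Condition on the first perturbed anchor $X_1+\eta\xi_1$. Set

$$A_\eta=\{x:\ell(x)>\ell(X_1+\eta\xi_1)\},\qquad\gamma_\eta=|\nu_\eta(A_\eta)|\le1.$$

Suppose that $\gamma_\eta>0$, and apply Lemma 7 with the origin at this anchor. With probability at least $(\gamma_\eta/4)^{n-1}$, one side $H$ satisfies $r_\eta(H\triangle A_\eta)\le\gamma_\eta/4$. On that event, $|\nu_\eta(H)|\ge\gamma_\eta/2$. Consequently,

$$\mathbb E\,\nu_\eta(H)^2\ge\mathbb E(\gamma_\eta/4)^{n+1}.\tag{3}$$

*The first anchor.* We have $d\nu/dr=2\tanh(\ell/2)$. Let $Q$ be the quantile function of $\ell$ under $r$, and define

$$\psi(s)=\int_s^1 2\tanh(Q(s')/2)\,ds'.$$

The function $\psi$ is concave, vanishes at $0$ and $1$, and has maximum $\nu(\ell>0)=\delta$. Thus $\psi\ge0$ everywhere and $\psi\ge\delta/4$ on $[1/4,3/4]$.

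Let $a=\ell(X_1)$ and $W=\Phi(\langle v,\xi_1\rangle/\|v\|)$, where $\Phi$ is the standard normal distribution function. Then $W$ is uniform on $[0,1]$ and independent of $a$. Dominated convergence gives

$$\nu_\eta(A_\eta)\longrightarrow\nu(\ell>a)+(1-W)\,\nu(\ell=a)=\psi(Z),$$

where $Z=r(\ell<a)+W\,r(\ell=a)$. This randomized rank $Z$ is uniform on $[0,1]$. By (2) and (3),

$$\mathbb EU_t\ge\mathbb E(\psi(Z)/4)^{n+1}\ge\tfrac12(\delta/16)^{n+1}\ge(\delta/32)^{n+1}.\qquad\square$$

### B.3 Theorem 2

*Proof.* Write $\rho=T^{-1/(2n+2)}$, $u=(\log T)/n$ and $x_t=m\,h^2(p_t,q_t)/n$.

*Step 3 of the algorithm.* The scores are independent and bounded by $1$ in absolute value. By Chebyshev's inequality, this step flags an honest platform with probability at most $1/20$. It flags with probability at least $19/20$ if

$$\frac1T\sum_t\mathbb EU_t\ge 9T^{-1/2}.\tag{4}$$

The bundles have size at least $m/(6n)$. By (1), their total variation distance is at least $\min\{1,x_t\}/12$. Proposition 1 then gives

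$$\mathbb EU_t\ge\big(\min\{1,x_t\}/384\big)^{n+1}.\tag{5}$$

*Step 4 of the algorithm.* Halfspaces have VC dimension $n+1$. The Vapnik–Chervonenkis inequality and Sauer's lemma [15, Chapters 12–13] bound the probability that the empirical law of $B\ge n+1$ independent points errs by more than $\varepsilon$ on some halfspace by

$$8\big(eB/(n+1)\big)^{n+1}e^{-B\varepsilon^2/32}.$$

Choose $K$ so that this is at most $1/(40T)$ for $\varepsilon=1/16$. With probability at least $19/20$, all $2T$ empirical laws are then accurate to within $1/16$. On this event, Step 4 does not flag an honest platform. This proves validity.

Let $L=4K(1+u)$. If some $x_t\ge L$, then $m\ge m\,h^2(p_t,q_t)\ge2B$. So Step 4 is run, and by (1) the bundle laws at time $t$ have total variation distance at least $1-e^{-1}>1/2$. This distance is attained on a halfspace. Step 4 therefore flags with probability at least $19/20$.

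*Combining the steps.* It remains to prove (4) when $T^{-1}\sum_tx_t>C\rho$ and every $x_t<L$. If $u\le100$, then $\rho\ge e^{-50}$ and $L\le404K$, so these two conditions are incompatible for large $C$. Assume that $u>100$.

If the average of $\min\{1,x_t\}$ is at least $C\rho/2$, then (5) and Jensen's inequality give

$$\frac1T\sum_t\mathbb EU_t\ge(C/768)^{n+1}T^{-1/2}.$$

This implies (4) for $C\ge2304$.

Otherwise, a fraction at least $C\rho/(2L)$ of the times have $x_t>1$. Since $\rho\ge T^{-1/4}$ and $384^{n+1}\le e^{12n}$,

$$\frac1T\sum_t\mathbb EU_t\ge\frac{C}{8K}\cdot\frac{T^{-1/4}}{(1+u)e^{12n}}.$$

For $u>100$, we have $T^{1/4}=e^{nu/4}\ge(1+u)e^{12n}$. Hence (4) holds for $C\ge72K$. □

## C Proofs for Section 4

### C.1 Preliminaries

**Lemma 8.** Let $\Lambda$ be a random $N\times(N-1)$ matrix that almost surely has full column rank. Let $y,y'\in\mathbb R^N$ have densities and be independent of $\Lambda$. Independently, draw $a\sim\mathcal N(0,e^{4R}I_{N-1})$ and $\omega=\pm e^{w}$, with a fair sign and $w$ uniform on $[0,R]$. As $R\to\infty$, the total variation distance between the laws of $(\Lambda,\Lambda a+\omega y)$ and $(\Lambda,\Lambda a+\omega y')$ tends to zero.

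*Proof.* Almost surely, neither $y$ nor $y'$ is in the column space of $\Lambda$. Hence $y=\kappa y'+\Lambda a_0$ for some $a_0$ and some $\kappa\ne0$, and

$$\Lambda a+\omega y=\Lambda(a+\omega a_0)+\kappa\omega y'.$$

Given $(\Lambda,y,y')$, the distance is at most that between $(a+\omega a_0,\kappa\omega)$ and $(a,\omega)$. This is at most $e^{-R}\|a_0\|+|\log|\kappa||/R$. Bounded convergence finishes the proof. □

The next lemma uses the following setup. A *niche item with shift $b$* is $G(u,b+\xi)$. Here $u$ has a fixed law, $\xi\sim\mathcal N(0,1)$ is independent of $u$, and $G$ is an invertible map. There is also a *blank item* $*$, which a niche item almost surely does not equal. Let $P_{G,\pi,b}$ be the law that gives a niche item with probability $\pi$ and the blank item otherwise.

A class of maps *hides $k$ items* if, for all $b,\gamma>0$, there is a random $G$ in the class with the following property. The joint law of $k$ niche items that share $G$ and have any shifts in $\{-b,b\}$ is within total variation distance $\gamma$ of their joint law with all shifts zero.

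**Lemma 9.** Suppose that a class of maps hides $k\ge1$ items. Fix an audit that is valid for the laws $P_{G,\pi,0}$ with $G$ in the class and $0<\pi<1$. Consider sequences of pairs of the form $(P_{G,\pi,-b},P_{G,\pi,b})$ with $b\ge0$.

(a) If $m\ge k$, some such sequence passes with probability at least $3/4$ and has $\mathrm{Dev}>\frac{k}{720m}T^{-1/(2k+2)}$.

(b) If $2m\le k$, such a sequence exists with deviation arbitrarily close to $1$.

*Proof.* The squared Hellinger distance within such a pair is $\pi(1-e^{-b^2/2})$.

(a) Set

$$\pi_0=\frac{k}{2m},\qquad\tau=\frac{T^{-1/(2k+2)}}{60},\qquad\pi=\tau\pi_0.$$

We define a null prior and an alternative prior, each independent across time. At each time, draw $G$ from the hiding property with $b=1$ and $\gamma=10^{-5}/T$.

- With probability $1/2$, the time is a *decoy*. Both feeds then have law $P_{G,\pi_0,0}$ under both priors.
- Otherwise, the null prior gives both feeds the law $P_{G,\pi,0}$, and the alternative prior uses the pair $(P_{G,\pi,-1},P_{G,\pi,1})$.

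Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the $2m$ items at one time. The set $S\subseteq[2m]$ of niche positions is determined by the data. Write $w_\pi(S)=\pi^{|S|}(1-\pi)^{2m-|S|}$. Let $\mathbb A_S$ and $\mathbb B_S$ be the joint laws of the niche items, averaged over $G$, with shifts $\pm1$ and with zero shifts, respectively. On the event that the niche positions are $S$,

$$\mathbb P_1-\mathbb P_0=\tfrac12w_\pi(S)(\mathbb A_S-\mathbb B_S),\qquad\mathbb P_0\ge\tfrac12w_{\pi_0}(S)\,\mathbb B_S.$$

If $|S|\le k$, then $\mathrm{TV}(\mathbb A_S,\mathbb B_S)\le\gamma$. For every $S$, the $\chi^2$ divergence before $G$ is applied equals $e^{|S|}-1$. By data processing, $\chi^2(\mathbb A_S\|\mathbb B_S)\le e^{|S|}$.

Use $(\sqrt x-\sqrt y)^2\le|x-y|$ when $|S|\le k$, and $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ otherwise. This gives

$$h^2(\mathbb P_0,\mathbb P_1)\le\gamma+\sum_{|S|>k}\frac{w_\pi(S)^2}{w_{\pi_0}(S)}e^{|S|}\le\gamma+(1-\pi_0)^{-2m}\sum_{j>k}\binom{2m}{j}(e\tau^2\pi_0)^j.$$

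Since $\pi_0\le1/2$, we have $(1-\pi_0)^{-2m}\le4^k$. The $j$-th summand is at most $(e^2\tau^2k/j)^j\le(8\tau^2)^j$. Therefore

$$h^2(\mathbb P_0,\mathbb P_1)\le\gamma+\tfrac12(32\tau^2)^{k+1}\le10^{-4}/T.$$

Squared Hellinger distance is subadditive over products, so the laws of the full data are within total variation distance $0.02$. The null prior contains only honest sequences. Hence the audit flags with probability at most $0.12$ under the alternative prior.

With probability at least $1/2$, at least half of the times are not decoys. Conditional on this event, the audit flags with probability at most $0.24$. Some fixed sequence in the event therefore passes with probability at least $3/4$. Its deviation is at least $\pi(1-e^{-1/2})/2>\pi/6$, as claimed.

(b) At each time, draw an independent $G$ and use $(P_{G,\pi,-b},P_{G,\pi,b})$, with $\pi$ close to $1$ and $b$ large. There are never more than $k$ niche items. The data are thus within total variation distance $T\gamma$ of honest data with $b=0$. Take $\gamma=1/(10T)$ and fix a sequence as before. □

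### C.2 Theorem 3

*Proof.* Write items as $(u,y)\in\mathbb R^{n-1}\times\mathbb R$, with $u\sim\mathcal N(0,I_{n-1})$.

(a) Let the blank item be the origin, and use the maps

$$G(u,y)=(u,\ \langle a,u\rangle+\omega y),\qquad\omega\ne0.$$

Apply Lemma 8 to the $n\times(n-1)$ matrix with rows $u_1,\dots,u_n$, once for each of the finitely many patterns of shifts. It shows that these maps hide $n$ items.

The log-likelihood ratio of $P_{G,\pi,b}$ to $P_{G,\pi,-b}$ is $2b(y-\langle a,u\rangle)/\omega$. This formula is also correct at the origin, where the two laws have atoms of equal mass. The pairs are therefore tilt pairs, and Lemma 9(a) applies with $k=n$.

(b) Use the maps $G(u,y)=(u,\ a'+\langle a,u\rangle+\omega y)$. Lemma 8, applied to the $(n+1)\times n$ matrix with rows $(1,u_i)$, shows that they hide $n+1$ items. Take $\pi=1$, so that there is no blank item and the pairs are again tilt pairs. The proof of Lemma 9(b) applies without change. □

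### C.3 Proposition 4

*Proof.* Take the content space $\{*\}\cup([-1,1]\times\mathbb R)$. The base measure has a unit atom at $*$ and equals $e^{-y^2/2}\,du\,dy$ elsewhere. The sufficient statistics vanish at $*$ and are otherwise

$$u^j\quad(0\le j\le2k-2),\qquad y\,u^j\quad(0\le j\le k-1).$$

These $3k-1$ functions and the constant function are linearly independent. Since $u$ is bounded, every natural parameter gives a finite integral. To reach dimension $n$, append $n-3k+1$ independent Gaussian location coordinates, whose parameters we hold at zero. The resulting family is minimal with natural parameter space $\mathbb R^n$, so it meets the regularity conditions of [9].

Let $u$ be uniform on $[-1,1]$, and let $G(u,y)=(u,\ y+f(u))$ for a polynomial $f$ of degree less than $k$. Away from $*$, the log-density of $P_{G,\pi,b}$ with respect to the base measure is

$$y\,(f(u)+b)-\tfrac12(f(u)+b)^2+\text{constant}.$$

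Hence $P_{G,\pi,b}$ belongs to the family for $0<\pi<1$.

Give $f$ independent $\mathcal N(0,R^2)$ coefficients. For $k$ items, the Vandermonde matrix $\Lambda$ of $u_1,\dots,u_k$ is almost surely invertible. A vector of shifts $\mathbf b$ has the same effect as moving the coefficients by $\Lambda^{-1}\mathbf b$. This changes their law by at most $\|\Lambda^{-1}\mathbf b\|/R$ in total variation. By bounded convergence as $R\to\infty$, these maps hide $k$ items. Lemma 9 gives both claims. □

### C.4 Theorem 5

*Proof.* **Upper bound.** The bound $1$ is trivial. The bound $Cn/m$ follows from Theorem 2 if $m\ge n+2$, and from the bound $1$ otherwise.

For the third bound, let $\mu=\mathbb E_qx-\mathbb E_px$ and let $v$ be the gradient of $\ell$. Along the path in Definition 3, the derivative of the mean is the covariance times $v$. Thus $\mu=\bar\Sigma v$ for a matrix $\bar\Sigma\succeq dI$, and

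$$4h^2(p,q)\le\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)=\langle v,\mu\rangle\le\|\mu\|^2/d.$$

At time $t$, let $z_i$ be the $i$-th filtered item minus the $i$-th natural item. It has mean $\mu_t$ and covariance $\Sigma_t\preceq2I$. The statistic

$$W_t=\frac{1}{m(m-1)}\sum_{i\ne j}\langle z_i,z_j\rangle$$

has mean $\|\mu_t\|^2$ and variance

$$\frac{4\mu_t^\top\Sigma_t\mu_t}{m}+\frac{2\operatorname{tr}\Sigma_t^2}{m(m-1)}\le\frac{8\|\mu_t\|^2}{m}+\frac{16n}{m^2}.$$

Flag when $\sum_tW_t>13\sqrt{nT}/m$. By Chebyshev's inequality, this audit is valid, and it flags with probability at least $9/10$ when $\sum_t\|\mu_t\|^2\ge400\sqrt{nT}/m$. Hence $\Delta_d\le100\sqrt{n/T}/(md)$.

**Lower bound for all $T$.** Take $p_t=\mathcal N(0,I)$ and $q_t=\mathcal N(\mu_t,I)$. Let the $\mu_t$ be independent and uniform on $\{\pm\kappa\}^n$, where $m\kappa^2=1/(10\sqrt{nT})$. These pairs are $1$-diverse. The $\chi^2$ divergence of the data from honest data is

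$$\cosh(m\kappa^2)^{nT}-1\le e^{1/200}-1,$$

while $\mathrm{Dev}=1-e^{-n\kappa^2/8}$. This proves the stated lower bound.

**Tightness for $T\le e^n$.** The preceding bound suffices if $d\ge1/4900$. It also suffices if $n$ is bounded, since $T$ is then bounded too. We may therefore assume that $\sigma^2:=4900d<1$ and that $n$ exceeds a large universal constant. Set

$$J=\lfloor n/2\rfloor,\qquad J'=n-J,\qquad\pi=\min\Big\{\frac12,\frac{e^{-17}n}{16m}\Big\},\qquad\beta=\min\Big\{\frac1{16},\frac{\sqrt{n/T}}{40\sigma^2m\pi}\Big\}.$$

Independently at each time, draw a $J'\times J$ matrix $A$ with independent $\mathcal N(0,1/J)$ entries. Under the alternative prior, draw $b\sim\mathcal N(0,(\beta/J')I_{J'})$. Under the null prior, set $b=0$. An item is the origin with probability $1-\pi$. Otherwise, it is the niche item

$$(50\pi)^{-1/2}\big(u,\ Au+\sigma(\pm b+\xi)\big),\qquad u\sim\mathcal N(0,I_J),\quad\xi\sim\mathcal N(0,I_{J'}).$$

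The sign is $-$ in the natural feed and $+$ in the filtered feed. The log-likelihood ratio is linear, so these are tilt pairs.

*Diversity.* A $J'\times J$ standard Gaussian matrix has norm above $\sqrt J+\sqrt{J'}+s$ with probability at most $e^{-s^2/2}$ [14]. Thus $\|A\|\le6$ except with probability $e^{-2n}$. Gaussian concentration likewise gives $\|b\|\le4\sqrt\beta\le1$ except with probability $e^{-2n}$. Since $T\le e^n$, both bounds hold at all times with probability at least $0.99$.

Suppose that they hold. The normalized law $p^{1-\lambda}q^\lambda$ has the same form as above, with shift $(2\lambda-1)b$ and niche probability $\pi_\lambda\in[\pi/2,\pi]$. Its covariance is

$$\frac{\pi_\lambda\,\Gamma\Gamma^\top+\pi_\lambda(1-\pi_\lambda)\zeta\zeta^\top}{50\pi},\qquad\Gamma=\begin{pmatrix}I&0\\A&\sigma I\end{pmatrix},\quad\zeta=\big(0,\ \sigma(2\lambda-1)b\big).$$

We have $\|\Gamma\|\le7$, $\|\Gamma^{-1}\|\le7/\sigma$ and $\|\zeta\|\le1$. The covariance therefore lies between $(\sigma^2/4900)I=dI$ and $I$.

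*Deviation.* When $\|b\|\le1$, we have $h^2=\pi(1-e^{-\|b\|^2/2})\ge\pi\|b\|^2/4$. By Chebyshev's inequality, the time average of $\|b\|^2$ exceeds $\beta/2$ with probability at least $0.99$. On these events,

$$\mathrm{Dev}>\frac{\pi\beta}{8}\ge c\min\Big\{1,\frac nm,\frac{\sqrt{n/T}}{md}\Big\}.$$

*Indistinguishability.* The number $N$ of niche items at one time is binomial with mean $2m\pi\le e^{-17}n/8$. The Chernoff bound gives $\mathbb P(N>n/8)\le e^{-2n}$. Thus $N\le n/8$ at all times with probability at least $0.99$.

Condition on the niche positions and on their vectors $u$. These have the same law under both priors. Let $\Lambda$ be the $N\times J$ matrix of these vectors, let $\Omega=\Lambda\Lambda^\top/J$, and let $s\in\{\pm1\}^N$ record the feed of each item.

After undoing the scaling, each of the remaining $J'$ coordinates gives an independent centered Gaussian vector in $\mathbb R^N$. Its covariance is $\Omega+\sigma^2I$ under the null prior. The alternative prior adds $(\sigma^2\beta/J')ss^\top$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the conditional KL divergence for $1\le N\le n/8$ is at most

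$$\frac{\sigma^4\beta^2}{4J'}\big(s^\top\Omega^{-1}s\big)^2.$$

By rotation invariance, $s^\top\Omega^{-1}s$ has the law of $JN/\chi^2_{J-N+1}$. Its second moment is

$$\frac{J^2N^2}{(J-N-1)(J-N-3)}\le4N^2.$$

Also $m\pi\ge1/2$, so $\mathbb EN^2\le8(m\pi)^2$. The expected sum of these divergences over time is therefore at most

$$16T\sigma^4\beta^2(m\pi)^2/n\le0.01.$$

By Pinsker's inequality, the two laws of the data are within total variation distance $0.01+\sqrt{0.005}<0.1$.

An audit that is valid for $d$-diverse pairs flags with probability at most $0.11$ under the null prior, and hence at most $0.21$ under the alternative prior. The alternative prior puts mass at least $0.98$ on $d$-diverse sequences with $\mathrm{Dev}>\pi\beta/8$. The audit cannot flag each of them with probability $9/10$. □

## D Proof for Section 5

### D.1 Corollary 6

*Proof.* (a) The gain is at most $T^{-1}\sum_t\mathrm{TV}(p_t,q_t)$. By (1), Proposition 1 and Jensen's inequality,

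$$\frac1T\sum_t\mathbb EU_t\ge(\mathrm{Gain}/32)^{n+1}\ge3^{n+1}T^{-1/2}\ge9T^{-1/2}.$$

This is condition (4).

(b) Take the sequence from Theorem 3(a), and let $\mathrm{Rew}_t$ be the indicator of $\{dq_t/dp_t>1\}$. The gain then equals $T^{-1}\sum_t\mathrm{TV}(p_t,q_t)$, which is at least $\mathrm{Dev}$. □
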